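# On the Complexity of Learning Lexicographic Strategies from Nearly Consistent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographic strategy compares two objects by the first of $n$ binary cues on which they differ. Schmitt and Martignon (2006) proved that the least number of incorrect comparisons over all cue permutations has no constant-factor approximation unless P = NP, and that a greedy algorithm achieves the factor $n$. We prove a nearly tight lower bound, and show that it already applies to telling almost perfect strategies from useless ones.

Unless NP has quasi-polynomial-time algorithms, for no $\gamma\in(0,1)$ can a polynomial-time algorithm decide, given $n$ pairs, whether some permutation errs on at most $2^{(\log n)^\gamma}$ pairs or every permutation errs on at least $n-n/\log n$ pairs. If NP has no subexponential-time algorithms, the first bound drops to $2^{O((\log\log n)^4)}$. This excludes a performance ratio of $n/2^{O((\log\log n)^4)}$, whereas a randomized greedy algorithm attains $O(n/\log n)$. When cues may also be inverted, an error rate noticeably below $1/2$ is out of reach even at noise rate $n^{-1+o(1)}$.

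**Keywords:** bounded rationality, lexicographic strategy, agnostic learning, hardness of approximation, multiplicity codes

# 1 Introduction

Models of bounded rationality describe decisions made with little time and information. Some of the simplest base each decision on a single reason: they inspect the features of two alternatives in a fixed order and stop at the first difference. Such a rule is cheap to apply. This article concerns the cost of finding a good order from data that contain a few exceptions.

## 1.1 Take The Best and the Greedy Method

The take-the-best heuristic of Gigerenzer and Goldstein (1996) ranks features, called cues, by their individual success rates. Schmitt and Martignon (2006) asked how well any efficient ranking method can do. Their Theorem 7 excludes every constant performance ratio for the number of incorrect comparisons, unless P = NP. They also gave a greedy algorithm with ratio $n$, the number of cues. In particular, error-free rankings are easy to find when they exist. They left open where the truth lies between a constant and $n$, and what happens when cues may be inverted.

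## 1.2 Accuracy and Complexity

We show that the truth lies very close to $n$. If NP has no randomized subexponential-time algorithms, the best ratio attainable in randomized polynomial time is between

$$n/2^{O((\log\log n)^4)}\qquad\text{and}\qquad O(n/\log n).$$

A large ratio alone need not be harmful. An algorithm that errs on a fraction $n^{-0.01}$ of the pairs, when $n^{-0.99}$ is possible, has a poor ratio and still produces an excellent strategy. Our main result, Theorem 7, rules out such algorithms too. Its instances have $n$ pairs, and either some permutation is wrong on only $n^{o(1)}$ of them or every permutation is wrong on almost all of them.

These conclusions use assumptions stronger than P ≠ NP. There is a reason for this: Section 5 shows that ratios $n^{1-o(1)}$ are not NP-hard under polynomial-time reductions, unless NP has randomized subexponential-time algorithms. From P ≠ NP alone we obtain the gap between error rates $\varepsilon$ and $1-\varepsilon$ for every constant $\varepsilon$, which already implies the theorem of Schmitt and Martignon.

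## 1.3 Learning

An agnostic learner receives random pairs and must compete with the best strategy, whose error probability we call the noise rate. With cue inversions, error $1/2$ is trivial. We prove that a learner which outputs lexicographic strategies cannot efficiently get below $1/2-1/\log n$, even at noise rate $n^{-1+o(1)}$. The exponent is optimal, since at noise rate $o(1/n)$ the greedy algorithm errs on a vanishing fraction of its input.

## 1.4 Related Work

The strongest bound on the ratio that we can derive directly from earlier worst-case results is $2^{(\log n)^{1-o(1)}}$. Dinur and Safra (2004) proved it for monotone satisfying assignments of depth three, that is, for the red-blue set cover problem of Carr et al. (2000). It carries over to cue permutations by using a cue for each set. For deeper monotone circuits, Charikar et al. (2016) obtained polynomial factors from a conjecture on planted dense subgraphs, and Chlamtáč et al. (2023) gave algorithms and integrality gaps.

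The closest result on weak learning is that of Feldman et al. (2012). For constant $\varepsilon$, they show it NP-hard to reach error $1/2-\varepsilon$ with a halfspace when some monomial has error $\varepsilon$. This covers decision lists, and hence lexicographic strategies with inversions. Their hypothesis class is richer than ours, while our noise rate is nearly $1/n$.

Several of our tools are borrowed. Combining two-prover games with covering set systems goes back to Lund and Yannakakis (1994), and Umans (1999) used dispersers to obtain large approximation gaps. The halving of inner products in Section 4.2 is the folding step of Bootle et al. (2016), a relative of the sum-check protocol of Lund et al. (1992). Lemma 8 adapts the analysis of multiplicity codes by Kalev and Ta-Shma (2022), which builds on Kopparty (2015). Enlarging a gap by self-composition is standard. Section 5 combines repeated sampling, as in Kearns and Li (1993), with the sampling lemma of Gärtner and Welzl (2001). The main new ingredient is Lemma 9, which performs a decoding task by means of cues that are almost useless in every order.

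## 1.5 Outline

Section 2 translates cue permutations into systems of rules. Section 3 obtains the constant gap, and Section 4 proves the main theorem. Upper bounds follow in Section 5 and cue inversions in Section 6. Sections 7 and 8 contain open questions and conclusions.

The lower bounds use three results without proof: the PCP theorem, the parallel repetition theorem, and an explicit extractor. Each is stated where it is needed.

# 2 Lexicographic Strategies

## 2.1 Definitions

Let $B\subseteq\{0,1\}^n$ and $L\subseteq B\times B$. Cue $j$ *distinguishes* a pair $\langle a,b\rangle$ if $a_j\ne b_j$. It is *correct* on the pair if $a_j<b_j$ and *incorrect* if $a_j>b_j$. A permutation $\pi$ of the cues infers a pair incorrectly if the first distinguishing cue in the order $\pi$ is incorrect on it. All other pairs are inferred correctly.

> **Minimum Incorrect Lexicographic Strategy**
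> Instance: Sets $B\subseteq\{0,1\}^n$ and $L\subseteq B\times B$.
> Solution: A cue permutation $\pi$.
> Measure: The number of pairs of $L$ that $\pi$ infers incorrectly.

The minimum is denoted by $\operatorname{opt}(L)$. An algorithm has *performance ratio* $\rho$ if its measure is always at most $\rho\cdot\operatorname{opt}(L)$.

Logarithms are binary, and $\mu$ is the uniform probability measure on the finite set under discussion. In a Boolean cube, the *cylinder* $[z]$ of length $m$ consists of the strings with prefix $z\in\{0,1\}^m$. We write

$$\mathrm{QP}=\bigcup_{k}\mathrm{DTIME}\big(2^{(\log N)^k}\big),\qquad \mathrm{SUBEXP}=\bigcap_{\eta>0}\mathrm{DTIME}\big(2^{N^\eta}\big).$$

## 2.2 Lexicographic Strategies and Rule Systems

A *rule* $A\Rightarrow C$ on a finite set $U$ has a *premise* $A\subseteq U$ and a *conclusion* $C\subseteq U$. A *system* is a finite list of rules. A set $S$ *generates* a set $T$ if the system contains a sequence of rules $A_i\Rightarrow C_i$ such that

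$$A_i\subseteq S\cup C_1\cup\dots\cup C_{i-1}\ \text{ for all } i,\qquad T\subseteq S\cup\bigcup_i C_i .$$

Generation is transitive, and a set that generates several sets generates their union.

Now take an arbitrary ordering of all the rules. The $i$-th rule *wins* the points of $C_i\setminus(A_1\cup\dots\cup A_i)$. The *yield* of the system is the maximum, over all orderings, of the measure of the set of points won.

**Proposition 1.**

1. *The yield of a union of systems on $U$ is at most the sum of their yields.*
2. *If a system of yield at most $\eta$ is placed on each block $U\times\{e\}$ of $U\times E$, the resulting system has yield at most $\eta$.*
3. *Replacing every set $X$ by $X\times E$ preserves yield and generation.*

*Proof.* Deleting rules from an ordering can only enlarge the sets won by the remaining rules. This proves part 1. In part 2, each block contributes at most $\eta/|E|$. Part 3 is immediate. □

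**Proposition 2.** *Given a system $\mathcal R$ on $U=\{0,1\}^\Lambda$ and $n\ge|\mathcal R|+\Lambda+1$, one can construct, in time polynomial in $n$ and $|U|$, an instance with $n$ cues and $|U|$ pairs such that:*

1. *If $S$ generates $U$, then $\operatorname{opt}(L)\le|S|$.*
2. *For every permutation, the fraction of correctly inferred pairs is at most the yield of $\mathcal R$.*

*Proof.* Add the rule $U\Rightarrow\emptyset$, which does not increase the yield. Each $u\in U$ gives a pair $\langle a^u,b^u\rangle$. Each rule $A\Rightarrow C$ gives a cue, whose values on this pair are

$$(1,0)\ \text{ if } u\in A,\qquad (0,1)\ \text{ if } u\in C\setminus A,\qquad (0,0)\ \text{ otherwise.}$$

Another $\Lambda$ cues spell out $u$ in both vectors, and any remaining cues are zero. The added rule distinguishes every pair, so the $2|U|$ vectors are all different. They form $B$.

If the pair of $u$ is inferred correctly, then the rule of its first distinguishing cue wins $u$. This proves part 2.

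For part 1, start the permutation with a generating sequence, omitting repetitions. For $u\notin S$, let $C_i$ be the first conclusion containing $u$. Then $u$ lies in none of $A_1,\dots,A_i$, and its pair is inferred correctly. □

## 2.3 Covering Families

A family $(X_s)_{s\in\{0,1\}^\ell}$ of subsets of $\Omega=\{0,1\}^{2\ell}$ is *$(K,\delta)$-covering* if any $K$ members with distinct indices have a union of measure at least $1-\delta$.

**Proposition 3.** *Let $k,m,r,\ell$ be positive integers. The following families can be constructed in time $2^{O(\ell+r)}$.*

1. *For $k\le\ell$, a $(2^{k+r},2^{-r})$-covering family whose members have measure $2^{-k}$.*
2. *For $2m\le\ell$, a $(2^{2m},2^{-r})$-covering family whose members are unions of $(\ell2^r)^{O(1)}$ cylinders of length $m$.*

*Proof.* For part 1, identify $\Omega$ with $\mathrm{GF}(2^\ell)^2$. Let $X_s$ contain those $(\alpha,\alpha')$ for which $\alpha s+\alpha'$ begins with $k$ zeros. These events are pairwise independent. Among $2^{k+r}$ of them, the number that occur has mean $2^r$ and variance at most $2^r$. By Chebyshev's inequality it is zero with probability at most $2^{-r}$.

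For part 2 we use the extractors of Guruswami et al. (2009). They provide a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{d}\to\{0,1\}^m$, with $d=O(\log\ell+r)$, that has the following property. If $s$ is uniform on any set of $2^{2m}$ strings and $\sigma$ is uniform and independent of $s$, then $\mathrm{Ext}(s,\sigma)$ is within statistical distance $2^{-r}$ of uniform. Its support therefore has measure at least $1-2^{-r}$. Put $X_s=\bigcup_\sigma[\mathrm{Ext}(s,\sigma)]$. □

# 3 Complexity of Finding Useful Cue Permutations

Our starting point is the following form of the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) combined with parallel repetition (Raz, 1998). Throughout, $\varphi$ is a 3-CNF formula of size $N\ge2$.

**Theorem 4 (known).** *There are constants $c_0$ and $0<\beta\le1$ such that, given $\varphi$ and integers $d\ge c_0\log N$ and $t\ge1$, one can construct in time $2^{O(dt)}$ a bipartite multigraph with edge set $E=\{0,1\}^{dt}$ and the following data. Each left vertex has a list of $3t$ positions in $\{1,\dots,2^d\}$, and each right vertex a list of $t$ positions. Each edge $e$ has a set $\Pi_e\subseteq\{0,1\}^{3t}\times\{0,1\}^t$ of accepted label pairs. Write $x|_v$ for the bits of $x$ at the positions listed by $v$.*

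1. *If $\varphi$ is satisfiable, some $x\in\{0,1\}^{2^d}$ has $(x|_v,x|_{v'})\in\Pi_e$ for every edge $e=(v,v')$.*
2. *Otherwise, every labeling of the vertices is accepted on at most a fraction $2^{-\beta t}$ of the edges.*

This is the $t$-fold repetition of the clause-variable game of a gap 3-CNF formula, with $x$ a satisfying assignment padded by zeros. To give the basic game exactly $2^d$ edges, repeat its edges as evenly as possible. Each edge keeps at least half its probability, so the gap remains constant.

Let $(Y_s)$ be a $(K,\delta)$-covering family on $\Omega=\{0,1\}^{2\ell}$, where $\ell\ge3t$ and labels are padded to length $\ell$. Let $E_v$ be the set of edges at $v$. The *test system* on $\Omega\times E$ has, for every edge $e=(v,v')$ and every $(s,s')\in\Pi_e$, the rule

$$(Y_s\times E_v)\cup(Y_{s'}\times E_{v'})\ \Rightarrow\ \Omega\times\{e\}.$$

**Lemma 5.** *If $\varphi$ is satisfiable and $x$ is as in Theorem 4, then the set*

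$$\bigcup_{e=(v,v')}\big(Y_{x|_v}\cup Y_{x|_{v'}}\big)\times\{e\}\tag{1}$$

*generates $\Omega\times E$. If $\varphi$ is unsatisfiable, the test system has yield at most $K^22^{-\beta t}+\delta$.*

*Proof.* For every edge, the set (1) contains the premise of the rule with labels $x|_v$ and $x|_{v'}$. This proves the first statement.

For the second, fix an ordering. Give each vertex the list of the first $K$ distinct labels that the rules use at that vertex, or all of them if there are fewer. Call an edge *early* if its first rule takes both labels from these lists. Choosing a random label from each nonempty list satisfies each early edge with probability at least $K^{-2}$. Hence at most a fraction $K^22^{-\beta t}$ of the edges are early.

Only rules of $e$ can win points of $\Omega\times\{e\}$. Suppose that $e$ has a rule but is not early. Then $K$ distinct labels were used at one of its endpoints before its first rule. The corresponding premises cover all but a fraction $\delta$ of $\Omega\times\{e\}$, so at most this fraction is won. □

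**Theorem 6.** *For every constant $0<\varepsilon<1/2$, it is NP-hard to distinguish $\operatorname{opt}(L)\le\varepsilon|L|$ from $\operatorname{opt}(L)\ge(1-\varepsilon)|L|$.*

*Proof.* Choose an integer $r$ with $2^{1-r}\le\varepsilon$, and put $d=\lceil c_0\log N\rceil$, $t=\lceil5r/\beta\rceil$ and $\ell=3t$. Take $(Y_s)$ from Proposition 3(1) with $k=r$. The set (1) has measure at most $2^{1-r}$, and the yield bound in Lemma 5 is at most $2^{4r-5r}+2^{-r}=2^{1-r}$. Apply Proposition 2. □

Thus neither the number of incorrect inferences nor the number of correct ones can be approximated within a constant factor, unless P = NP.

# 4 Approximability of Optimal Cue Permutations

We now make the error rate in the satisfiable case nearly $1/n$.

**Theorem 7.** *There are a constant $c\ge2$ and a deterministic algorithm with the following property. Given $\varphi$, a power of two $n\ge32$, and an integer $r\ge\max\{c\log N,\log\log n\}$, the algorithm constructs, in time polynomial in $N$, $n$ and $r$, an instance with $n$ cues and $n$ pairs such that:*

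1. *If $\varphi$ is satisfiable, some permutation is incorrect on at most $2^{cr^4}$ pairs.*
2. *If $\varphi$ is unsatisfiable, every permutation is correct on at most $2^{-r/2}n$ pairs.*

Increasing $t$ in Section 3 does not suffice, because the measure of (1) falls like $2^{-\Theta(t)}$ while the instance grows like $N^{\Theta(t)}$. We therefore add rules of small yield that generate (1) from very few short cylinders. The resulting system can be composed with itself at almost no loss.

Since $r\ge c$, we may assume that $r$ exceeds any absolute constant. The constants hidden in $O(\cdot)$ below do not depend on $c$.

## 4.1 Compressing Triples of Polynomials

**Lemma 8.** *Let $h,w,W$ be positive integers and $q\ge6hwW$ a prime. For $y\in\mathbb F_q$ put $\tau_y=(Z-y)^w$. Let $\mathcal T$ be a set of triples of polynomials in $\mathbb F_q[Z]$ of degree at most $W$, with $q|\mathcal T|\le h^w$. Then for some $y$ the map*

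$$(f_0,f_1,f_2)\mapsto f_0+\tau_yf_1+\tau_y^2f_2$$

*takes at least $|\mathcal T|/2$ values on $\mathcal T$.*

*Proof.* We follow the method of Kalev and Ta-Shma (2022). Assume $\mathcal T\neq\emptyset$, and let $\mathcal F$ be the set of polynomials occurring in its triples. For $Q\in\mathbb F_q[V_0,\dots,V_{w-1}]$ of degree less than $h$ in each variable, write

$$Q[f]=Q(f,f',\dots,f^{(w-1)}).$$

For $f\in\mathcal F$ this polynomial has degree less than $hwW$. Requiring $Q[f]=0$ for all $f\in\mathcal F$ thus imposes at most $3|\mathcal T|hwW<h^w$ homogeneous linear conditions on $h^w$ coefficients. Let $Q_0$ be a nonzero solution.

As long as $Q_i$ is not constant, let $Q_{i+1}$ be its partial derivative with respect to the variable of highest index occurring in it. Since $h<q$, this sequence ends with a nonzero constant. For $f\in\mathcal F$, let $i(f)\ge1$ be the least index with $Q_{i(f)}[f]\ne0$. Call $y$ *good* for $f$ if $Q_{i(f)}[f](y)\ne0$. At most $q/6$ points are not good for $f$.

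**Claim 1.** *If $y$ is good for $f,g\in\mathcal F$ and $f\equiv g\pmod{\tau_y}$, then $f=g$.*

The derivatives of $f$ and $g$ of order less than $w$ agree at $y$. Hence $Q_j[f](y)=Q_j[g](y)$ for all $j$. As $y$ is good for both, $i(f)$ and $i(g)$ have a common value $i$. Let $V_k$ be the highest variable in $Q_{i-1}$.

Suppose $f\ne g$, and let $\nu$ be the multiplicity of $y$ as a root of $g-f$. Then $w\le\nu\le W<q$. Consequently, for $j<w$, the multiplicity of $y$ in $(g-f)^{(j)}$ is exactly $\nu-j\ge1$. Expand $Q_{i-1}[g]$ in powers of the differences $(g-f)^{(j)}$, $j\le k$. Modulo $(Z-y)^{\nu-k+1}$, the differences with $j<k$ vanish, as does the square of the one with $j=k$. Therefore

$$0=Q_{i-1}[g]-Q_{i-1}[f]\equiv Q_i[f]\cdot(g-f)^{(k)}\pmod{(Z-y)^{\nu-k+1}}.$$

But $y$ has multiplicity exactly $\nu-k$ in the last product. This contradiction proves the claim.

For each triple, at least half of all points are good for its three entries. So some $y$ is good for all entries of at least half of the triples. Suppose two of these triples have the same image. Reducing modulo $\tau_y$ and applying Claim 1 shows that their first entries agree. Subtracting that entry, dividing by $\tau_y$ and repeating shows that the triples are equal. □

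## 4.2 Retrieving Bits with Small Yield

The next lemma encodes a string $x$ by a few cylinders from which any short list of its bits can be retrieved. The encoding does not depend on the list, and the rules do not depend on $x$.

**Lemma 9.** *Fix an integer constant $c_1\ge8$. Let $r$ be sufficiently large and $r^2\le m\le2^r$. There are an integer $\ell$ with $c_1m\le\ell=O(rm)$ and, for every $x\in\{0,1\}^{2^r}$, a union $S_x\subseteq\Omega=\{0,1\}^{2\ell}$ of $2^{O(r^2)}$ cylinders of length $m$, such that the following holds.*

*Given positions $i_1,\dots,i_p$ with $p\le c_1m$, and sets $T_z\subseteq\Omega$ of measure at most $2^{-7m}$ for $z\in\{0,1\}^p$, one can construct in time $2^{O(rm)}$ a system on $\Omega$ such that:*

1. *For every $x$, the set $S_x$ generates $T_{(x_{i_1},\dots,x_{i_p})}$.*
2. *The yield is at most $(2r+4)2^{-r}$.*

*Proof.* Put

$$\delta=2^{-r},\qquad h=2^r,\qquad w=\lceil7m/r\rceil,\qquad W=c_1m+2rw=O(m).$$

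Let $q$ be the least prime with $q\ge6hwW$. Since $m\le2^r$, we have $\log q=O(r)$. Let $\tau_y$ be as in Lemma 8.

A *state* is a pair $(\omega,f)$, where $\omega$ is a word over $\mathbb F_q$ of length at most $r$ and $f\in\mathbb F_q[Z]$ has degree at most $W+2w$. Encode states injectively by strings of a length $\ell$ with $c_1m\le\ell=O(rm)$. The empty word is denoted by $\lambda$.

*Folding.* Define $\xi\in\mathbb F_q[Z]^{2^r}$ by $\xi_i=\sum_{j:\,i_j=i}Z^j$. Start from $x^\lambda=x$ and $\xi^\lambda=\xi$. Using the subscripts $\mathrm{lo}$ and $\mathrm{hi}$ for the two halves of a vector, define

$$x^{\omega y}=x^\omega_{\rm lo}+\tau_yx^\omega_{\rm hi},\qquad \xi^{\omega y}=\tau_y\xi^\omega_{\rm lo}+\xi^\omega_{\rm hi}.$$

The entries of $x^\omega$ have degree at most $|\omega|w$, and those of $\xi^\omega$ have degree at most $p+|\omega|w$. For $|\omega|=r$, both vectors are single polynomials. The inner products $F_\omega=\xi^\omega\cdot x^\omega$ satisfy $F_\lambda=\sum_jx_{i_j}Z^j$ and

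$$F_{\omega y}=\xi^\omega_{\rm hi}\cdot x^\omega_{\rm lo}+\tau_yF_\omega+\tau_y^2\,\big(\xi^\omega_{\rm lo}\cdot x^\omega_{\rm hi}\big).\tag{2}$$

The three coefficients in (2) have degree at most $W$ and do not depend on $y$.

*Families.* For $0\le i\le r+1$ let $K_i=2^{2m+3ri}$. Since $m\ge r^2$, we have $K_i\le2^{6m}$. Choose $(K_i,\delta)$-covering families $X^i$, and write $X^i(\omega,f)$ for the member indexed by a state. For $i=0$ use Proposition 3(2). For $i\ge1$ use Proposition 3(1), so that the members have measure

$$2^r/K_i=\delta^2/K_{i-1}.\tag{3}$$

Put

$$S_x=\bigcup_{|\omega|=r}X^0(\omega,x^\omega).$$

This is a union of $q^r(\ell2^r)^{O(1)}=2^{O(r^2)}$ cylinders of length $m$. It depends neither on the positions nor on the sets $T_z$.

*Rules.* The system has $r+2$ layers.

- Layer 1 contains, for $|\omega|=r$ and $\deg f\le rw$, the rule
$$X^0(\omega,f)\Rightarrow X^1(\omega,\xi^\omega f).$$
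- Layer $i$, for $2\le i\le r+1$, contains for $|\omega|=r+1-i$ and all $f_0,f_1,f_2$ of degree at most $W$ the rule
$$\bigcup_{y\in\mathbb F_q}X^{i-1}(\omega y,\ f_0+\tau_yf_1+\tau_y^2f_2)\ \Rightarrow\ X^i(\omega,f_1).$$
- Layer $r+2$ contains, for $z\in\{0,1\}^p$, the rule
$$X^{r+1}\Big(\lambda,\sum_jz_jZ^j\Big)\Rightarrow T_z.$$

Each layer has at most $2^{3\ell}$ rules, and the construction takes time $2^{O(rm)}$.

By layer 1, the set $S_x$ generates $X^1(\omega,F_\omega)$ for all $|\omega|=r$. By (2) and induction, it generates $X^i(\omega,F_\omega)$ for all $|\omega|=r+1-i$. The last layer then gives part 1.

For part 2, say that a rule *uses* the states displayed in its premise.

**Claim 2.** *Let $I$ be a set of fewer than $K_{i-1}$ states. The rules of layer $i$ that use only states from $I$ have conclusions of total measure at most $\delta$.*

In layers 1 and $r+2$ there are at most $|I|$ such rules. We show that in the other layers there are at most $2|I|$.

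Fix $\omega$, and let $I_\omega$ consist of the states in $I$ whose word has the form $\omega y$. Suppose that $2|I_\omega|+1$ triples give rules for $\omega$ that use only states from $I$. For large $r$,

$$q\,(2|I_\omega|+1)\le q\,2^{6m+1}\le2^{7m}\le h^w.$$

By Lemma 8, for some $y$ these rules use more than $|I_\omega|$ distinct states with word $\omega y$. This is impossible. Summing over the disjoint sets $I_\omega$ gives the bound $2|I|$.

For $i\le r+1$, equation (3) now bounds the total measure by $2\delta^2\le\delta$. For $i=r+2$ it is at most $2^{6m}2^{-7m}\le\delta$. This proves the claim.

Finally, fix an ordering of layer $i$. Take the longest initial segment whose rules together use fewer than $K_{i-1}$ states. By Claim 2 it wins measure at most $\delta$. If there is a next rule, its premise and those of the segment cover measure at least $1-\delta$, by the covering property. No rule after the segment wins any of these points. So each layer has yield at most $2\delta$, and Proposition 1(1) gives part 2. □

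## 4.3 Combining Retrieval and Test

**Lemma 10.** *There is an integer constant $c_2\ge1$ with the following property. Let $r\ge c_0\log N$ be sufficiently large and $r^2\le m\le2^r$. From $\varphi$ one can construct in time $2^{O(rm)}$ a system $\mathcal A_m$ of at most $2^{c_2rm}$ rules on $\{0,1\}^{c_2rm}$ such that:*

1. *If $\varphi$ is satisfiable, the whole cube is generated by a union of at most $2^{c_2r^2}$ cylinders of length $m$.*
2. *Otherwise, the yield is at most $(2r+6)2^{-r}$.*

*Proof.* Apply Theorem 4 with $d=r$ and $t=\lceil19m/\beta\rceil$. Put $c_1=\lceil80/\beta\rceil$, so that $4t\le c_1m$, and take $\ell$, $\Omega$ and $S_x$ from Lemma 9. Let $(Y_s)$ be given by Proposition 3(1) with $k=8m$, so that $K=2^{8m+r}$.

Start with the test system on $\Omega\times E$. For each edge $e=(v,v')$, place on $\Omega\times\{e\}$ the system of Lemma 9 for the $4t$ positions listed by $v$ and $v'$, with

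$$T_{(s,s')}=Y_s\cup Y_{s'}.$$

These sets have measure at most $2^{1-8m}\le2^{-7m}$, as required.

Suppose $\varphi$ is satisfiable, and let $x$ be as in Theorem 4. Then $S_x\times E$ generates the set (1), and hence all of $\Omega\times E$. Because the same $S_x$ serves every edge, $S_x\times E$ is a union of $2^{O(r^2)}$ cylinders of length $m$.

Suppose $\varphi$ is unsatisfiable. By Lemma 5, the test system has yield at most $2^{16m+2r-19m}+2^{-r}\le2\cdot2^{-r}$. By Proposition 1(2), the other rules have yield at most $(2r+4)2^{-r}$. Proposition 1(1) gives part 2.

There are $2^{O(rm)}$ rules, and the cube has dimension $2\ell+rt=O(rm)$. Choose $c_2$ large enough and append unused coordinates by Proposition 1(3). □

## 4.4 Composition

**Lemma 11.** *Let $r\ge c_0\log N$ be sufficiently large and $1\le\Lambda\le2^r$. In time polynomial in $N$, $r$ and $2^\Lambda$, one can construct a system of at most $2^{\Lambda-1}$ rules on $\{0,1\}^\Lambda$ such that:*

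1. *If $\varphi$ is satisfiable, a set of $2^{O(r^4)}$ points generates the cube.*
2. *Otherwise, the yield is at most $2^{-r/2}$.*

*Proof.* Put $\kappa=2c_2r$ and $\Lambda_0=\Lambda$. As long as $\Lambda_j\ge\kappa r^2$, let

$$m_j=\lfloor\Lambda_j/\kappa\rfloor,\qquad\Lambda_{j+1}=\Lambda_j-m_j.$$

Then $r^2\le m_j\le2^r$ and $\Lambda_{j+1}\le(1-\frac1{2\kappa})\Lambda_j$. The process therefore stops after $J=O(\kappa r)=O(r^2)$ steps, with $\Lambda_J<\kappa r^2$.

For each $j<J$, *level $j$* of the system has a copy of $\mathcal A_{m_j}$ on every cylinder of length $\Lambda-\Lambda_j$. The copy acts on the first $c_2rm_j\le\Lambda_j/2$ free coordinates of the cylinder and ignores the others. Level $j$ has at most

$$2^{\Lambda-\Lambda_j}\,2^{\Lambda_j/2}\le2^{\Lambda-r^3}$$

rules, so the total is at most $2^{\Lambda-1}$. As $rm_j\le\Lambda$, the time bound holds.

If $\varphi$ is unsatisfiable, Proposition 1 bounds the yield by $J(2r+6)2^{-r}\le2^{-r/2}$.

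If $\varphi$ is satisfiable, let $P_j\subseteq\{0,1\}^{m_j}$ be the set of prefixes given by Lemma 10(1), and put

$$S_j=P_0\times\dots\times P_{j-1}\times\{0,1\}^{\Lambda_j}.$$

By the rules of level $j$, the set $S_{j+1}$ generates $S_j$. Hence $S_J$ generates $S_0=\{0,1\}^\Lambda$, and

$$|S_J|\le2^{c_2r^2J+\kappa r^2}=2^{O(r^4)}.\qquad\square$$

*Proof of Theorem 7.* Apply Lemma 11 with $\Lambda=\log n$. Since $n\ge2^{\Lambda-1}+\Lambda+1$, Proposition 2 turns the system into an instance with $n$ cues and $n$ pairs. Both assertions follow when $c$ is large enough. □

**Corollary 12.** *Assume one of the following:*

1. *$\mathrm{NP}\not\subseteq\mathrm{QP}$, and $D(n)=2^{(\log n)^\gamma}$ for an arbitrary constant $0<\gamma<1$.*
2. *$\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and $D(n)=2^{c'(\log\log n)^4}$ for a sufficiently large constant $c'$.*

*Then no polynomial-time algorithm distinguishes, among instances with $n$ cues and $n$ pairs and for all large $n$, between*

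$$\operatorname{opt}(L)\le D(n)/4\qquad\text{and}\qquad\operatorname{opt}(L)\ge n-n/\log n.$$

*In particular, no polynomial-time algorithm for* Minimum Incorrect Lexicographic Strategy *has performance ratio $n/D(n)$ for all large $n$.*

*Proof.* Use Theorem 7 with $r=\lceil c\log N\rceil$, for large $N$.

In case 1 take $\log n=r^{\lceil5/\gamma\rceil}$. The reduction runs in quasi-polynomial time, and $cr^4+2\le(\log n)^\gamma$.

In case 2 there is $0<\eta<1$ such that 3-SAT cannot be solved in time $2^{O(N^\eta)}$. Take $\log n=\lceil N^\eta\rceil$. The reduction runs in time $2^{O(N^\eta)}$. Moreover $r\le(c+1)(\log\log n)/\eta$, so $cr^4+2\le c'(\log\log n)^4$ for large $c'$.

In both cases $\log n\le N\le2^{r/2}$. So Theorem 7 applies and gives the stated gap, and a distinguishing algorithm would contradict the assumption. An algorithm with ratio $n/D(n)$ makes at most $n/4$ errors on instances of the first kind, and would therefore distinguish them. □

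The same proof applies to bounded-error randomized algorithms under the randomized versions of the assumptions. Also, no vector occurs twice in the instances of Proposition 2. Hence all these results hold when $L$ is irreflexive, is contained in a total order, and has size $|B|/2$. This covers all the restrictions in Corollary 8 of Schmitt and Martignon (2006).

# 5 Greedy Approximation of Optimal Cue Permutations

The algorithm Greedy Cue Permutation repeatedly selects an unused cue that is incorrect on the fewest pairs not yet distinguished. Let $\pi_T$ be its output on $T\subseteq L$, with ties resolved by smallest index. If $\operatorname{opt}(T)=0$, then $\pi_T$ makes no error on $T$ (Schmitt and Martignon, 2006, Theorem 9). Running it on random subsets improves its ratio.

> **Algorithm 1** Sampled Greedy
> Input: An instance $(B,L)$ and an integer $k\ge1$.
> 1. Compute $\pi_L$.
> 2. For each $g=1,\dots,|L|$, repeat $\lceil3e^k\rceil$ times: form $T$ by keeping each pair independently with probability $k/(k+g)$, and compute $\pi_T$.
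> 3. Return the computed permutation with the fewest errors on $L$.

**Theorem 13.** *With probability at least $2/3$,* Sampled Greedy *makes at most $(1+2n/k)\operatorname{opt}(L)$ errors. For $k=\lceil\log n\rceil$ it runs in polynomial time and has ratio $O(n/\log n)$.*

*Proof.* Step 1 handles $\operatorname{opt}(L)=0$. Otherwise consider $g=\operatorname{opt}(L)$ and $p=k/(k+g)$. Let $L^*$ be the set of pairs that a fixed optimal permutation infers correctly.

We first show that every $T\subseteq L^*$ contains at most $n$ pairs $u$ on which $\pi_{T\setminus\{u\}}$ errs. Call a cue *blocked* while it is incorrect on some undistinguished input pair. On subsets of $L^*$, the greedy algorithm always takes the smallest unused cue that is not blocked. For each cue, consider the pairs of $T$ on which it is incorrect, and if there are any, mark one that $\pi_T$ distinguishes last. Removing an unmarked pair $u$ does not change the blocked cues at any step. Thus $\pi_{T\setminus\{u\}}=\pi_T$, which is correct on $u$. At most $n$ pairs are marked, as required.

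The event $T\subseteq L^*$ has probability $(1+k/g)^{-g}\ge e^{-k}$. Condition on it. For $u\in L^*$, let $\theta_u$ be the probability that $\pi_{T\setminus\{u\}}$ errs on $u$. This event is independent of whether $u\in T$, so the preceding paragraph gives $p\sum_u\theta_u\le n$. The expected number of errors of $\pi_T$ on $L^*$ is therefore

$$(1-p)\sum_u\theta_u\le ng/k.$$

By Markov's inequality, each trial makes at most $g+2ng/k$ errors on $L$ with probability at least $e^{-k}/2$. All trials fail with probability at most $e^{-3/2}<1/3$. □

Taking $k=\lceil n^\eta\rceil$ shows that any ratio $n^{1-o(1)}$ is attainable in time $2^{O(n^\eta)}$ times a polynomial, for every $\eta>0$. So if the ratios in Corollary 12 were NP-hard under polynomial-time reductions, NP would have randomized subexponential-time algorithms.

In Theorem 7, lowering the fraction of correct inferences in part 2 raises the number of errors in part 1. Some such trade-off is unavoidable.

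**Proposition 14.** *Given $k\ge\operatorname{opt}(L)$, one can find in polynomial time a permutation that is correct on at least $(|L|-k)/(k+1)$ pairs.*

*Proof.* Pairs of equal vectors are always correct, so assume there are none. Suppose more than $k$ pairs remain undistinguished. An optimal permutation infers one of them correctly. Consider the first cue at which it does so. Every remaining pair on which this cue is incorrect is an error of that permutation. Hence some cue is correct on at least one remaining pair and incorrect on at most $k$. Select such a cue and repeat. □

# 6 Lexicographic Strategies With Cue Inversion

A *cue inversion* complements a chosen set of cues in all vectors before they are compared. Inverting every cue reverses every strict inference, so an error rate of at most $1/2$ is always available. Essentially nothing better can be guaranteed.

**Theorem 15.** *Theorem 7 remains true with part 2 replaced by the following: if $\varphi$ is unsatisfiable, then under every permutation and every inversion the fraction of incorrect inferences differs from $1/2$ by at most $2^{-r/2}$.*

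*Proof.* Apply Lemma 11 with $\Lambda=\log n-1$, and Proposition 2 with $n-1$ cues. For each of the $n/2$ pairs $\langle a,b\rangle$, add the *twin* $\langle a\wedge b,a\vee b\rangle$, formed componentwise. Append a cue that is 0 in both vectors of each original pair and 1 in both vectors of each twin. This gives $n$ cues and $n$ distinct pairs.

A pair and its twin have the same distinguishing cues, and without inversion all of these are correct on the twin. So the twins add no errors in part 1.

Now let $\varphi$ be unsatisfiable and fix $\pi$. Without inversion, $\pi$ errs on at least a fraction $1-2^{-r/2}$ of the original pairs. For each such pair, the first distinguishing cue points in opposite directions on the pair and on its twin. Exactly one of the two is then inferred incorrectly, whether or not that cue is inverted. □

**Corollary 16.** *Under either assumption of Corollary 12, no polynomial-time algorithm achieves ratio $n/D(n)$ for minimizing errors over permutations and inversions.*

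*Under the randomized version of that assumption, there is no polynomial-time learner with the following guarantee for all large $n$: on every distribution of pairs with noise rate at most $D(n)/n$, it outputs with probability at least $2/3$ a permutation and an inversion with error probability below $1/2-1/\log n$.*

*Proof.* Use Theorem 15 with the parameters from the proof of Corollary 12. For satisfiable $\varphi$, an algorithm with the stated ratio makes at most $n/4$ errors. For unsatisfiable $\varphi$, every strategy makes at least $n/2-n/\log n$ errors. Likewise, running the learner on the uniform distribution over $L$ and counting the errors of its output decides satisfiability with bounded error. □

The upper bound $O(n/\log n)$ also holds with inversions. It suffices to add the complement of every cue and apply Theorem 13 to the $2n$ cues.

# 7 Open Questions

The best ratio has the form $n/2^{(\log\log n)^{\Theta(1)}}$, with the inner exponent between 1 and 4.

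- Is there a constant $k$ for which the ratio $n/(\log n)^k$ is already unattainable?

The obstacle to NP-hardness in Section 5 does not apply to a fixed polynomial noise rate.

- For fixed $0<\varepsilon<1/2$, is it NP-hard to distinguish error rate $n^{-1+\varepsilon}$ from error rate $1-\varepsilon$?

Our arguments concern learners that output lexicographic strategies.

- Does Corollary 16 extend to learners that may output any weighted sum of the cues?

# 8 Conclusions

Lexicographic strategies are easy to learn from consistent data, and the greedy method tolerates noise rates of order $1/n$. Under standard worst-case assumptions, this tolerance can be improved only by a factor $n^{o(1)}$. Slightly beyond it, efficient algorithms cannot guarantee any fixed positive fraction of correct inferences by permuting cues, or any fixed advantage over guessing by permuting and inverting them.
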